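# Load Balancing for Mixture-of-Experts: Algorithms and Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-experts layer sends each token to $K$ of $m$ experts. Auxiliary-loss-free balancing equalizes their loads by learning one bias per expert. We determine, up to logarithmic factors, how many tokens are needed to learn biases that put the load of *every* expert within a factor $1\pm\varepsilon$ of its target. Uniform convergence and Euclidean stochastic optimization both give $\tilde O(m^2/(K\varepsilon^2))$. We show that the answer is $\tilde\Theta(m/(K\varepsilon^2))$. Following an idea of Thoppe et al. (2026) from risk-sensitive Q-learning, we use monotonicity and homogeneity to trap the iterates between upper and lower envelopes. This leads to two algorithms. A batch algorithm attains the bound in $\lceil\log_2 m\rceil$ rounds for every score distribution without ties, with no assumption on range, density or curvature. A streaming algorithm sees only routing decisions, stores $O(m)$ numbers, and depends polylogarithmically on the range and density of the scores. We also prove an $\Omega(m\log m/(K\varepsilon^2))$ lower bound for $K\le m/2$.

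## 1 Introduction

In a sparse mixture-of-experts model, a router scores $m$ experts for each token and activates the best $K$. The busiest expert limits throughput, while an idle expert receives little training. Auxiliary-loss-free balancing (Wang et al., 2024), used in DeepSeek-V3 (DeepSeek-AI, 2024), adds a bias to each expert's score and adjusts it using past tokens. Its standard performance measure is MaxVio, the largest relative overload of any expert.

This raises a statistical problem. An expert should receive a fraction $q=K/m$ of the tokens, so measuring its load to relative accuracy $\varepsilon$ takes about $m/(K\varepsilon^2)$ tokens. Learning the biases appears harder, since each load depends on all $m$ of them. Two standard approaches both lose a factor of $m$. The first balances a sample and applies uniform convergence over a class of dimension $\tilde O(m)$. The second treats the imbalance as the gradient of a convex function and reduces its Euclidean norm to $\tilde O(\sqrt{K/N})$ with $N$ tokens. Either guarantees accuracy $\varepsilon q$ in every coordinate only when $N$ reaches about $m^2/(K\varepsilon^2)$. To our knowledge, whether this quadratic dependence is necessary has remained open, even for $K=1$.

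Thoppe et al. (2026) study a Q-learning recursion for which the usual norm contraction is unavailable. They average in coordinates where a single sample is unbiased. They then use monotonicity and homogeneity to control the largest and smallest ratios between the iterate and the fixed point. Top-$K$ routing has additive versions of both properties, and the extreme coordinates are exactly what load balancing must control. We use this connection to answer two questions.

1. *Can every expert be balanced using only about as many tokens as are needed to measure the loads?*
2. *Can this be done in one pass, using only the routing decisions?*

Our **key contributions** are as follows.

- **Distribution-free upper bound:** For every score distribution without ties, $\tilde O(m/(K\varepsilon^2))$ tokens suffice (Theorem 2). The hidden factors do not depend on the distribution.
- **Streaming upper bound:** A running average of the routing decisions, with a gain that is periodically halved, achieves the same rate with $O(m)$ memory (Theorem 3). The range and density of the scores enter only through logarithms.
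- **Lower bound:** For $K\le m/2$, every algorithm needs $\Omega(m\log m/(K\varepsilon^2))$ tokens. It needs $\Omega(m/(K\varepsilon^2))$ even if only overload is penalized (Theorem 4).

For $K=1$, the problem is semi-discrete optimal transport to a uniform measure on $m$ points. Theorem 2 then learns, from $\tilde O(m/\varepsilon^2)$ samples, a potential all of whose Laguerre cells have mass $(1\pm\varepsilon)/m$.

**Related work.** Han and Zhong (2025) interpret auxiliary-loss-free balancing as a primal–dual method. They bound the regret in the dual objective under distributional assumptions that yield strong convexity. BASE layers (Lewis et al., 2021) solve an assignment problem on each batch. Su's quantile balancing, described and refined by Neitemeier et al. (2026), computes biases from quantiles of the routing margins.

The closest sample-complexity results concern market prices. Devanur and Hayes (2009), Agrawal et al. (2014) and Hsu et al. (2016) show that prices computed on a sample approximately respect capacities on new buyers. They argue by uniform convergence and need a supply per good that is at least linear in the number of goods. In our setting, the corresponding quantity $Nq$ is polylogarithmic in $m$. For a fixed, regular semi-discrete transport problem, del Barrio et al. (2024) prove asymptotic normality of the empirical potentials.

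Devanur et al. (2019) obtain a logarithmic dependence on the number of resources for the *cumulative* allocation produced by changing prices. This does not supply one price vector that balances future tokens. Our Lemma 9 is related to their comparison with an oblivious allocation through an exponential potential.

We use several other existing ideas. Halving the gain is a form of recursive regularization (Allen-Zhu, 2018; Davis and Drusvyatskiy, 2018), which also gives the Euclidean bound above. Statement 3 of Proposition 1 is an instance of complete accretivity (Bénilan and Crandall, 1991). Lemma 7 combines symmetrization and chaining with Maurey's sampling argument (Pisier, 1981). Repairing a geometrically shrinking set of coordinates is reminiscent of partial colouring (Spencer, 1985).

## 2 Top-$K$ routing with expert prices

Fix $1\le K<m$ and put $q=K/m$. A token is a score vector $s\in\mathbb R^m$. We describe the biases by their negatives $p\in\mathbb R^m$, called *prices*. Experts are ranked by $s_j-p_j$, with ties broken by index. Let $X(s,p)\in\{0,1\}^m$ indicate the first $K$ experts in this ranking.

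Tokens are independent copies of a random vector $S$, whose coordinates may be dependent. Define the load, relative imbalance and violation by
$$
L_j(p)=\mathbb E X_j(S,p),\qquad e_j(p)=\frac{L_j(p)}q-1,\qquad \mathrm{Vio}(p)=\|e(p)\|_\infty .
$$
Then $\sum_je_j(p)=0$, and $\mathrm{MaxVio}(p):=\max_je_j(p)\le\mathrm{Vio}(p)$. We write $\hat L$ and $\hat e$ for the empirical versions. A set as a subscript denotes a sum, as in $L_B=\sum_{j\in B}L_j$. The coordinatewise order is written $\preceq$.

**Assumption 1 (No ties).** For all $j\ne l$, the law of $S_j-S_l$ has no atoms.

Some condition of this kind is necessary, since no prices can balance a constant $S$. Assumption 1 always holds after an arbitrarily small independent continuous perturbation of each score.

Only the streaming algorithm needs the following stronger condition.

**Assumption 2 (Bounded range and density).** For all $j\neq l$, the variable $S_j-S_l$ lies in $[-R,R]$ and has a density bounded by $D$.

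**Proposition 1 (Structural properties of routing).** *Let $s,p,p'\in\mathbb R^m$.*

1. *For every $c\in\mathbb R$, we have $X(s,p+c\mathbf 1)=X(s,p)$.*
2. *If $j$ maximizes $p_j-p'_j$, then $X_j(s,p)\le X_j(s,p')$.*
3. *For every nondecreasing $\varphi:\mathbb R\to\mathbb R$,*
$$
\sum_j\varphi(p_j-p'_j)\,\big[X_j(s,p)-X_j(s,p')\big]\le0 .
$$
*In particular, $X_U(s,p)\le X_U(s,p')$ for $U=\{j:p_j>p'_j\}$.*
4. *Under Assumption 1, $e$ is continuous. Under Assumption 2,*
$$
\|e(p)-e(p')\|_\infty\le 2m^2D\,\|p-p'\|_\infty .
$$

Statement 2 is the comparison at an extreme coordinate that drives the argument of Thoppe et al. (2026). Statement 3 extends it to every level set of $p-p'$, using the fact that each token selects exactly $K$ experts.

### 2.1 Illustrative example: Uniform convergence needs $m^2$ tokens

Take $K=1$. A token has a uniformly random type $l\in\{1,\dots,m-1\}$. It gives expert $l$ a score uniform on $[0,1]$, gives expert $m$ the score $0$, and gives the others independent scores uniform on $[-3,-2]$. Assumption 2 holds with $R=4$ and $D=1$.

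Given $n$ tokens, set $p_m=0$. Let $p_l$ be half the smallest score that a sampled token of type $l$ gives to expert $l$, or $1/2$ if there is no such token. Then no sampled token selects expert $m$. If $n_l$ tokens have type $l$, Jensen's inequality gives
$$
\mathbb E\,\frac{L_m(p)}q=\frac m2\,\mathbb E\,\frac1{n_l+1}\ge\frac{m(m-1)}{2(n+m-1)} .
$$
Thus, when $n\ll m^2$, an expert can be idle on the sample and heavily overloaded on new tokens. A nearly linear bound cannot come from estimating every load at every price.

## 3 Algorithms for learning balanced prices

Both algorithms run for $J$ rounds and use $n$ fresh tokens per round.

### 3.1 Batch algorithm

The first algorithm changes a price only when this is needed to keep the empirical load inside a band. The band widens slightly in each round. Fix $\eta>0$, start from $p^0=0$, and set
$$
C_r^-=\big\lceil nq\,(1-(3r-1)\eta)\big\rceil,\qquad C_r^+=\big\lfloor nq\,(1+(3r-1)\eta)\big\rfloor .
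$$
In round $r$, choose any $p^r$ such that, for every $j$,
$$
C_r^-\le n\hat L_j(p^r)\le C_r^+,\qquad
n\hat L_j(p^r)=\begin{cases}C_r^+&\text{if }p^r_j>p^{r-1}_j,\\ C_r^-&\text{if }p^r_j<p^{r-1}_j.\end{cases}
\tag{1}
$$
The output is $p^J$. Lemma 5 shows how to obtain $p^r$ from the dual of one assignment linear program.

### 3.2 Streaming algorithm

The second algorithm averages the routing decisions, which are unbiased for the current loads. Round $r$ has a centre $c^r\in\mathbb R^m$, with $c^1=0$, and a gain $g_r=2^{1-r}g_1$. Starting from counts $Y_0=0$, for $t=0,\dots,n-1$ it draws a token $S^{t+1}$ and sets
$$
p(t)=c^r+g_r\Big(\frac{Y_t}{q(t+1)}-\mathbf 1\Big),\qquad Y_{t+1}=Y_t+X(S^{t+1},p(t)).
\tag{2}
$$
It then moves the centre to
$$
c^{r+1}=c^r+g_r\Big(\frac{Y_n}{qn}-\mathbf 1\Big).
\tag{3}
$$
The output is $c^{J+1}$.

**Remark 1.** Recursion (2) is an additive stochastic approximation for the equation
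$$
p=c+g\,e(p).
\tag{4}
$$
In the coordinates $x=\exp(p)$, this is the fixed-point equation of
$$
F(x)=x^\gamma\exp\big((1-\gamma)(c+g\,e(\ln x))\big).
$$
The map $F$ is homogeneous of degree $\gamma$. Under Assumption 2, it is also monotone when $\gamma<1$ is close enough to $1$. These are the properties used by Thoppe et al. (2026). The required $\gamma$ approaches $1$ as $gD$ grows, so our bounds use statement 3 of Proposition 1 in place of the contraction factor.

## 4 Upper and Lower Bounds on the Sample Complexity

Throughout this section, $\varepsilon,\delta\in(0,1)$.

### 4.1 Analysis of the batch algorithm

**Theorem 2 (Distribution-free sample complexity).** *Suppose Assumption 1 holds. Let $J=\lceil\log_2m\rceil$ and $\eta=\varepsilon/(3J)$. Let $n$ satisfy*
$$
nq\ge\Big(\frac{16\,\Gamma}{\eta}\Big)^2,\qquad\text{where}\quad \Gamma=140\log_2(2K)\,\ln\frac{64\,nJm^3}{\delta}.
$$
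*Then $\mathrm{Vio}(p^J)\le\varepsilon$ with probability at least $1-\delta$. For the smallest admissible $n$, the total number of tokens is*
$$
O\Big(\frac m{K\varepsilon^2}\,\log^3m\;\log^2(2K)\;\log^2\frac m{\varepsilon\delta}\Big).
$$

### 4.2 Analysis of the streaming algorithm

**Theorem 3 (One-pass sample complexity).** *Suppose Assumption 2 holds. Let*
$$
J=\Big\lceil\log_2\frac{8m^2DR}\varepsilon\Big\rceil,\qquad \sigma=\frac\varepsilon{8J},\qquad g_1=\frac R\sigma,\qquad n=\Big\lceil\frac{8\ln(2mJ/\delta)}{q\sigma^2}\Big\rceil .
$$
*Then $\mathrm{Vio}(c^{J+1})\le\varepsilon$ with probability at least $1-\delta$. The total number of tokens is*
$$
O\Big(\frac m{K\varepsilon^2}\,J^3\log\frac{mJ}\delta\Big).
$$

No lower bound on a density is assumed, so the dual objective may have flat directions.

### 4.3 Lower bound

**Theorem 4 (Minimax lower bound).** *Let $K\le m/2$ and $\varepsilon\le1/10$. Consider a possibly randomized algorithm that sees $N$ complete score vectors and outputs a price vector $p$. Let $\mathcal P$ be the class of distributions satisfying Assumption 2 with $R=4$ and $D=1$.*

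1. *If $\mathrm{Vio}(p)\le\varepsilon$ with probability at least $9/10$ for every distribution in $\mathcal P$, then $N\ge m\ln(m+1)/(32K\varepsilon^2)$.*
2. *If the same guarantee holds for $\mathrm{MaxVio}$, then $N\ge m/(100K\varepsilon^2)$.*

Theorems 2 and 4 therefore identify the sample complexity as $\tilde\Theta(m/(K\varepsilon^2))$ for both criteria when $K\le m/2$.

## 5 Outline of the Proofs

### 5.1 Batch analysis

Before a batch is drawn, we construct two envelopes $p^-\preceq p^{r-1}\preceq p^+$ from the population distribution. The upper envelope removes overload, and the lower envelope removes underload. Proposition 1 shows that, with high probability, every solution of (1) lies between them. Hence only prices in the set $A_r=\{j:p_j^-<p_j^+\}$ can move, and this set does not depend on the batch.

Two estimates then reinforce each other. First, $|A_r|$ is at most $1/\eta$ times the total excess imbalance left by the previous round. Second, moving $|A_r|$ prices creates at most $\eta|A_r|/2$ new excess through overfitting. Thus $|A_r|$ halves in each round.

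A direct VC argument would lose a factor of $K$ in the second estimate, because one token can contribute to $K$ loads. We avoid this loss by approximating each ranking through random subsets of the experts and chaining over the sampling rate.

### 5.2 Streaming analysis

Let $p^*$ solve (4). The vector $p(t)-p^*$ is a positive multiple of the count error $Y_t-(t+1)L(p^*)$. Compared with routing at $p^*$, recursion (2) therefore only redirects tokens from experts with larger errors to experts with smaller ones. Consequently, the counts obey the same Chernoff bound as independent routing at $p^*$, whatever the gain.

Each round halves the uncertainty in the price. Comparison at an extreme coordinate shows that it increases the imbalance of $p^*$ by at most $4\sigma$. The density bound is needed quantitatively only after the last round.

### 5.3 Lower bound

Each token strongly prefers a random set of $K$ experts. We make one unknown expert slightly more popular. Prices that balance the symmetric distribution overload that expert, so a successful algorithm must detect the change.

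## 6 Conclusions

Learning biases that balance all experts costs, up to logarithmic factors, no more than measuring their loads. This holds for every distribution without ties, although uniform convergence of the loads needs quadratically many tokens.

The logarithmic factors in our bounds do not match. We do not know whether an $O(m)$-memory algorithm with access to the scores can avoid all dependence on $R$ and $D$. Our results concern independent tokens from a fixed router, and tracking a router during training is a separate question.

## Appendix A: Structural Properties of Routing

*Proof of Proposition 1.* A common shift of the prices preserves the ranking, which proves statement 1.

If $j$ maximizes $p_j-p_j'$, then for every $l$,
$$
(s_l-p_l)-(s_j-p_j)\ge(s_l-p'_l)-(s_j-p'_j).
$$
So every expert that outranks $j$ at $p'$ also outranks it at $p$. This proves statement 2.

For statement 3, let $j$ be selected only at $p$ and let $l$ be selected only at $p'$. Adding $s_j-p_j\ge s_l-p_l$ and $s_l-p'_l\ge s_j-p'_j$ gives $p_j-p'_j\le p_l-p'_l$. There are equally many experts of the two kinds. Pairing them and applying $\varphi$ proves the inequality. The special case uses $\varphi(u)=\mathbf 1\{u>0\}$.

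Finally, $X_j(S,p)\neq X_j(S,p')$ requires that, for some $l\neq j$, the difference $S_j-S_l$ lies between $p_j-p_l$ and $p'_j-p'_l$. Under Assumption 1, the probability of this tends to zero as $p'\to p$. Under Assumption 2, it is at most $2mD\|p-p'\|_\infty$. Since $q\ge1/m$, statement 4 follows. ∎

## Appendix B: Analysis for the Batch Algorithm

Assumption 1 is in force throughout this appendix.

### B.1 Existence of the update and the envelopes

**Lemma 5.** *If $nq\eta\ge2$, then (1) has a solution almost surely.*

*Proof.* Condition on $p^{r-1}$ and let $S^1,\dots,S^n$ be the batch. Consider the linear program
$$
\max_{x\in[0,1]^{n\times m}}\ \sum_{i,j}x_{ij}(S^i_j-p^{r-1}_j)\quad\text{subject to}\quad \sum_jx_{ij}=K,\qquad C_r^-\le\sum_ix_{ij}\le C_r^+ .
$$
It is feasible, because $x_{ij}=q$ satisfies the constraints. It is a flow problem from tokens through experts to a sink, so its vertices are integral.

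Suppose two distinct vertices are optimal. Their difference decomposes into simple cycles, each of which can be added to the first vertex without losing feasibility. Each cycle has nonpositive value and the values sum to zero, so each value is zero. A simple cycle visits at least one token and visits no token twice. Its value is therefore a constant plus a nonempty sum of independent atomless variables $S^i_j-S^i_l$. There are finitely many cycles, so the optimum $x$ is almost surely unique and integral.

Every solvable linear program has a strictly complementary primal–dual solution (Goldman and Tucker, 1956). Take one, with multipliers $\alpha_i$ for the equalities and $\lambda_j^\pm\ge0$ for the capacities. Set $p^r=p^{r-1}+\lambda^+-\lambda^-$. Strict complementarity gives $S^i_j-p^r_j>\alpha_i$ if $x_{ij}=1$, and $S^i_j-p^r_j<\alpha_i$ if $x_{ij}=0$. Thus $X_j(S^i,p^r)=x_{ij}$, and complementary slackness for $\lambda^\pm$ gives (1). ∎

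**Lemma 6 (Envelopes).** *For every $\bar p\in\mathbb R^m$ and $b\in(0,1)$, there are $p^-\preceq\bar p\preceq p^+$ such that, for every $j$:*

- *$e_j(p^+)\le b$, with equality if $p^+_j>\bar p_j$;*
- *$e_j(p^-)\ge-b$, with equality if $p^-_j<\bar p_j$.*

*Moreover, for $0\le b'<b$, the set $A=\{j:p_j^-<p_j^+\}$ satisfies*
$$
(b-b')\,|A|\le\sum_j\big(|e_j(\bar p)|-b'\big)_+ .
\tag{5}
$$

*Proof.* Let $G(z)$ be the sum of the $K$ largest coordinates of $z$, and put $\Phi(p)=\mathbb E[G(S-p)-G(S)]$. The integrand is bounded by $K\|p\|_\infty$ in absolute value, so $\Phi$ is finite and convex. Dominated convergence and Assumption 1 give $\nabla\Phi=-L$. Dominated convergence also gives
$$
\lim_{t\to\infty}\frac{\Phi(tv)}t=G(-v)\ge-q\sum_jv_j .
$$
Hence $\Phi(p)+q(1+b)\sum_jp_j$ has positive asymptotic slope in every nonzero direction $v\succeq0$. Being convex, it attains its minimum on $\{p\succeq\bar p\}$. The first-order conditions at a minimizer $p^+$ are the stated properties. Similarly, we obtain $p^-$ by minimizing $\Phi(p)+q(1-b)\sum_jp_j$ on $\{p\preceq\bar p\}$.

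Let $U=\{j:p^+_j>\bar p_j\}$. Statement 3 of Proposition 1 gives
$$
b|U|=e_U(p^+)\le e_U(\bar p)\le b'|U|+\sum_j(e_j(\bar p)-b')_+ .
$$
In the same way,
$$
(b-b')\,|\{j:p_j^-<\bar p_j\}|\le\sum_j(-e_j(\bar p)-b')_+ .
$$
Adding the two bounds proves (5). ∎

### B.2 Overfitting when few prices move

**Lemma 7.** *Fix $\bar p\in\mathbb R^m$, $A\subseteq\{1,\dots,m\}$ and $\delta'\in(0,1)$, and draw $n$ tokens. Put $\ell=\ln(32nm^3/\delta')$ and $\Gamma=140\,\ell\log_2(2K)$. With probability at least $1-\delta'$, the following holds for every $p$ that agrees with $\bar p$ outside $A$ and every set $B$ of experts:*
$$
|L_B(p)-\hat L_B(p)|\le\Gamma\sqrt{\frac{h\,\big(L_H(p)+\hat L_H(p)\big)}n},\qquad H=A\cup B,\quad h=|H|.
\tag{6}
$$

*Proof.* We may assume that $B$ is nonempty. In Steps 1–3, fix arbitrary tokens $s^1,\dots,s^{2n}$. For a pair $(p,B)$, write
$$
f_i=X_B(s^i,p),\qquad w_i=X_H(s^i,p),\qquad M=\sum_{i=1}^{2n}w_i .
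$$
Then $0\le f_i\le w_i\le\min(K,h)$. We treat each value of $h$ separately and put $k_*=\lfloor\log_2\min(K,h)\rfloor$.

**Step 1: Encode $(p,B)$ using a subset of the experts.** Fix $0\le k\le k_*$ and let $\tau=2^k\ell$. We claim that some $T\subseteq H$ satisfies $|T|\le2^{1-k}h$ and
$$
\Big|\sqrt{2^k|Q\cap Z\cap T|}-\sqrt{|Q\cap Z|}\Big|\le\sqrt\tau
\tag{7}
$$
for both $Z\in\{A,B\}$ and every initial segment $Q$ of every token's ranking at $p$.

To prove this, include each element of $H$ independently with probability $2^{-k}$. A binomial variable $Y$ with mean $\mu$ satisfies
$$
\mathbb P\big(|\sqrt Y-\sqrt\mu|>\sqrt\ell\big)\le2\exp(-\ell).
$$
This follows from Chernoff's bound and the inequality $y\ln(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. There are at most $4nm$ nontrivial conditions in (7), so one fails with probability at most $1/4$. By Markov's inequality, the size bound fails with probability at most $1/2$. The claim follows.

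Choose one such $T$ for each $(p,B)$ and $k$, taking $T=H$ for $k=0$. The *level-$k$ code* of $(p,B)$ consists of $T$, the set $T\cap B$, and each token's ranking of the experts in $T\cup A^c$.

We next count the codes. Let $u=\lfloor2^{1-k}h\rfloor$. There are at most $(1+2m)^u$ choices of $(T,T\cap B)$. Given $T$, the rankings are determined by the signs of at most $nm^2$ affine functions of $(p_j)_{j\in T}$. The standard bound on faces of a hyperplane arrangement allows at most
$$
\sum_{a\le u}2^a\binom{nm^2}a\le(1+2nm^2)^u
$$
sign patterns. Hence the number of level-$k$ codes is at most
$$
(9nm^3)^u\le\exp(2^{1-k}h\ell).
\tag{8}
$$

**Step 2: Recover $f$ approximately from its code.** Suppose $(p',B')$ has the same level-$k$ code as $(p,B)$, and put $f'_i=X_{B'}(s^i,p')$. Let $Q$ be the first $K$ experts for token $i$ at $p$. Since the two rankings agree on $T\cup A^c$, some initial segment $Q'$ of the ranking at $p'$ satisfies
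$$
Q'\cap(T\cup A^c)=Q\cap(T\cup A^c).
$$
Applying (7) to both pairs gives
$$
\sqrt{|Q'\cap A|}\le\sqrt{|Q\cap A|}+2\sqrt\tau,\qquad \sqrt{|Q'\cap B'|}\ge\sqrt{f_i}-2\sqrt\tau .
$$
Also, $Q'\setminus A=Q\setminus A$ and $|Q\cap A|\le w_i$. Therefore
$$
|Q'|-K\le4\sqrt{w_i\tau}+4\tau,\qquad |Q'\cap B'|\ge f_i-4\sqrt{w_i\tau}.
$$
At most $(|Q'|-K)_+$ members of $Q'$ are unselected at $p'$. It follows that
$$
f_i-f'_i\le\min\big\{w_i,\ 8\sqrt{w_i\tau}+4\tau\big\}\le12\sqrt{w_i\tau}.
$$

Let $f^{(k)}_i$ be the minimum of $f'_i$ over all pairs with this code. The vector $f^{(k)}$ depends only on the code, and
$$
0\le f_i-f^{(k)}_i\le12\sqrt{2^k\ell\,w_i}.
\tag{9}
$$
The level-$0$ code determines $B$ and the complete rankings, so $f^{(0)}=f$. Set $f^{(k_*+1)}=0$. This also satisfies (9), since $w_i\le2^{k_*+1}$.

**Step 3: Chain over the levels.** Put $\Delta^k=f^{(k)}-f^{(k+1)}$, so that $f=\sum_{k=0}^{k_*}\Delta^k$. By (9),
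$$
\|\Delta^k\|_2^2\le288\cdot2^k\ell M .
$$
By (8), $\Delta^k$ takes at most $\exp(3\cdot2^{-k}h\ell)$ values as $(p,B)$ varies.

Let $\omega_1,\dots,\omega_n$ be independent uniform signs. For a fixed vector $\Delta$, Hoeffding's inequality gives
$$
\mathbb P\Big(\Big|\sum_{i=1}^n\omega_i(\Delta_i-\Delta_{n+i})\Big|>4\sqrt{2^{-k}h\ell}\,\|\Delta\|_2\Big)\le2\exp(-4\cdot2^{-k}h\ell).
$$
Take a union bound over the values of $\Delta^k$ and the at most $m^2$ pairs $(h,k)$, using $2^{-k}h\ge1$. Outside an event of probability at most $2m^2\exp(-\ell)\le\delta'/2$, every pair $(p,B)$ satisfies
$$
\Big|\sum_{i=1}^n\omega_i(f_i-f_{n+i})\Big|\le68\,\ell\log_2(2K)\sqrt{hM}.
\tag{10}
$$

**Step 4: Symmetrize.** Now let the $2n$ tokens be the original sample followed by an independent copy, whose empirical loads we denote by $\hat L'$. Exchanging tokens $i$ and $n+i$ preserves their joint law and the value of $M$. So (10) shows that, with probability at least $1-\delta'/2$, every pair satisfies
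$$
|\hat L'_B-\hat L_B|\le68\,\ell\log_2(2K)\sqrt{h(\hat L'_H+\hat L_H)/n}.
\tag{11}
$$

Suppose the original sample violates (6), and fix a violating pair. We have $\operatorname{Var}X_B\le hL_H$. By the inequalities of Chebyshev and Markov, the copy satisfies both
$$
|\hat L'_B-L_B|\le2\sqrt{hL_H/n}\qquad\text{and}\qquad\hat L'_H\le4L_H
$$
with conditional probability at least $1/2$. In that case,
$$
|\hat L'_B-\hat L_B|>\frac{\Gamma-2}2\sqrt{h(\hat L'_H+\hat L_H)/n},
$$
which violates (11). Thus (6) fails with probability at most $\delta'$. ∎

### B.3 Proof of Theorem 2

Put $\delta'=\delta/(2J)$, so that the two definitions of $\Gamma$ agree. Define the excess imbalance after round $r$ by
$$
W_r=\sum_j\big(|e_j(p^r)|-3r\eta\big)_+ .
$$
Fix a round $r$ and condition on the earlier rounds. Apply Lemma 6 with $\bar p=p^{r-1}$, $b=(3r-2)\eta$ and $b'=(3r-3)\eta$. We obtain envelopes $p^\pm$ and a set $A_r$, all fixed before the batch is drawn, with
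$$
|A_r|\le W_{r-1}/\eta .
\tag{12}
$$

**Step 1: The update lies between the envelopes.** The count $n\hat L_j(p^+)$ is binomial with mean at most $nq(1+b)\le2nq$. Since $nq\eta\ge2$, we have $C_r^+\ge nq(1+b)+nq\eta/2$. Similarly, $n\hat L_j(p^-)$ has mean at least $nq(1-b)$, and $C_r^-\le nq(1-b)-nq\eta/2$. Chernoff's bound gives
$$
n\hat L_j(p^+)<C_r^+\quad\text{and}\quad n\hat L_j(p^-)>C_r^-\qquad\text{for all }j,
$$
except with probability at most $2m\exp(-nq\eta^2/24)\le\delta'$.

On this event, suppose $U=\{j:p^r_j>p^+_j\}$ is nonempty. Every price in $U$ was raised in round $r$. So (1) and statement 3 of Proposition 1 imply
$$
C_r^+|U|=n\hat L_U(p^r)\le n\hat L_U(p^+)<C_r^+|U|,
$$
a contradiction. Hence $p^r\preceq p^+$. The same argument on $\{j:p^-_j>p^r_j\}$ gives $p^-\preceq p^r$. In particular, $p^r$ agrees with $p^{r-1}$ outside $A_r$.

**Step 2: Bound the new excess.** Assume also that (6) holds for $A=A_r$ and $\bar p=p^{r-1}$. This fails with probability at most $\delta'$. Evaluate $e$ and $\hat e$ at $p^r$.

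By (1), $|\hat e_j|\le(3r-1)\eta$. Since $3r\eta\le1$, every set $H$ of size $h$ satisfies $(L_H+\hat L_H)/q\le4h+W_r$. Divide (6) by $q$ and use $\Gamma/\sqrt{nq}\le\eta/16$. For every $B$, with $h=|A_r\cup B|$, we get
$$
|e_B-\hat e_B|\le\frac\eta{16}\sqrt{h(4h+W_r)}\le\frac\eta{16}\Big(2|A_r|+2|B|+\frac{W_r}4\Big).
$$

Apply this to $B^+=\{j:e_j>3r\eta\}$ and $B^-=\{j:e_j<-3r\eta\}$, and put $\beta_r=|B^+|+|B^-|$. For $j\in B^\pm$, we have
$$
\pm(e_j-\hat e_j)\ge(|e_j|-3r\eta)+\eta .
$$
Summing over both sets gives
$$
W_r+\eta\beta_r\le\frac\eta{16}\Big(4|A_r|+2\beta_r+\frac{W_r}2\Big).
$$
Consequently,
$$
W_r\le\frac\eta2|A_r|\qquad\text{and}\qquad\beta_r\le\frac27|A_r| .
\tag{13}
$$

**Step 3: Iterate.** With probability at least $1-\delta$, (13) holds in all $J$ rounds. Together with (12), it gives $|A_{r+1}|\le|A_r|/2$. Since $|A_1|\le m$, we obtain $|A_J|\le2^{1-J}m\le2$. Thus $\beta_J\le4/7$, and the integer $\beta_J$ is zero. This means that $\mathrm{Vio}(p^J)\le3J\eta=\varepsilon$.

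Finally, the smallest admissible $n$ satisfies $\ln n=O(\ln(m/(\varepsilon\delta)))$. Substituting this into $Jn$ gives the stated number of tokens. ∎

## Appendix C: Analysis for the Streaming Algorithm

### C.1 One round

**Lemma 8.** *Under Assumption 1, equation (4) has a unique solution for every $c\in\mathbb R^m$ and $g>0$.*

*Proof.* The continuous map $p\mapsto c+g\,e(p)$ sends the box $c+g[-1,1/q]^m$ into itself. Brouwer's theorem gives a solution.

If $p$ and $p'$ are solutions and $j$ maximizes $p_j-p'_j$, statement 2 of Proposition 1 gives
$$
p_j-p'_j=g\,\big(e_j(p)-e_j(p')\big)\le0 .
$$
Thus $p\preceq p'$, and symmetry gives $p=p'$. ∎

**Lemma 9 (Concentration under feedback).** *Run (2) with centre $c$ and gain $g$, and let $p^*$ solve (4). If $\|e(p^*)\|_\infty\le1$, then for every $\sigma\in(0,1]$,*
$$
\mathbb P\Big(\Big\|\frac{Y_n}{qn}-\mathbf 1-e(p^*)\Big\|_\infty>\sigma\Big)\le2m\exp\Big(-\frac{nq\sigma^2}8\Big).
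$$

*Proof.* Write $L^*=L(p^*)$, so that $L_j^*\le2q$. For $|\theta|\le1$, define
$$
\Psi_t=\sum_j\exp\big(\theta(Y_{t,j}-tL_j^*)\big).
$$
Fix $t$ and put $v=Y_t-(t+1)L^*$. Equations (2) and (4) give
$$
p(t)-p^*=\frac g{q(t+1)}\,v .
$$
Since routing decisions are binary,
$$
\Psi_{t+1}=\sum_j\exp(\theta v_j)\Big[1+(\exp\theta-1)\,X_j(S^{t+1},p(t))\Big].
$$

For either sign of $\theta$, the function $u\mapsto(\exp\theta-1)\exp(\theta u)$ is nondecreasing. By statement 3 of Proposition 1, replacing $p(t)$ by $p^*$ in the last display cannot decrease its value. Taking conditional expectations gives
$$
\begin{aligned}
\mathbb E[\Psi_{t+1}\mid S^1,\dots,S^t]
&\le\sum_j\exp(\theta v_j)\big[1+(\exp\theta-1)L_j^*\big]\\
&\le\Psi_t\,\max_j\exp\big(L_j^*(\exp\theta-1-\theta)\big)\\
&\le\Psi_t\exp(2q\theta^2).
\end{aligned}
$$
Hence $\mathbb E\Psi_n\le m\exp(2nq\theta^2)$.

If $|Y_{n,j}-nL_j^*|>nq\sigma$ for some $j$, then $\Psi_n>\exp(nq\sigma^2/4)$ for one of the choices $\theta=\pm\sigma/4$. Markov's inequality completes the proof. ∎

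### C.2 Proof of Theorem 3

Let $z^r$ solve (4) with centre $c^r$ and gain $g_r$. It is determined before round $r$ begins. Using the counts of that round, define
$$
\xi^r=\frac{Y_n}{qn}-\mathbf 1-e(z^r).
$$
Then (3) reads
$$
c^{r+1}=z^r+g_r\xi^r .
\tag{14}
$$

**Step 1: The first solution is nearly balanced.** We have $z^1=(R/\sigma)\,e(z^1)$. Suppose $e_j(z^1)-e_l(z^1)>\sigma$. Then $z^1_j-z^1_l>R$, so $l$ almost surely outranks $j$. This implies $e_l(z^1)\ge e_j(z^1)$, a contradiction. Since the coordinates of $e(z^1)$ sum to zero, we conclude that $\|e(z^1)\|_\infty\le\sigma$.

**Step 2: Compare consecutive solutions.** Suppose $\|\xi^r\|_\infty\le\sigma$. By (14) and $g_r=2g_{r+1}$,
$$
z^{r+1}-z^r=g_{r+1}\big(e(z^{r+1})+2\xi^r\big).
$$
Let $j$ be a maximal coordinate of this vector. Statement 2 of Proposition 1 gives $e_j(z^{r+1})\le e_j(z^r)$. Thus, for every $l$,
$$
e_l(z^{r+1})\le e_j(z^{r+1})+2\xi^r_j-2\xi^r_l\le e_j(z^r)+4\sigma .
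$$
A minimal coordinate gives the corresponding lower bound. Hence
$$
\|e(z^{r+1})\|_\infty\le\|e(z^r)\|_\infty+4\sigma .
$$

**Step 3: Bound the output.** If $\|\xi^i\|_\infty\le\sigma$ for all $i<r\le J$, then
$$
\|e(z^r)\|_\infty\le(4r-3)\sigma\le\varepsilon/2 .
$$
Lemma 9 then applies conditionally on the earlier rounds. It shows that $\|\xi^r\|_\infty>\sigma$ has conditional probability at most $\delta/J$.

With probability at least $1-\delta$, we therefore have $\|e(z^J)\|_\infty\le\varepsilon/2$ and
$$
\|c^{J+1}-z^J\|_\infty\le g_J\sigma=2^{1-J}R .
$$
Statement 4 of Proposition 1 gives
$$
\mathrm{Vio}(c^{J+1})\le\frac\varepsilon2+4m^2DR\,2^{-J}\le\varepsilon .\qquad∎
$$

## Appendix D: Proof of the Lower Bound

*Proof of Theorem 4.*

**Step 1: Construct the distributions.** Under $P_0$, choose a uniformly random set $I$ of $K$ experts. Set $S_j=3\cdot\mathbf 1\{j\in I\}+V_j$, where the $V_j$ are uniform on $[0,1]$, independent of each other and of $I$. With $\theta=4\varepsilon$, define $P_j$ by
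$$
\frac{dP_j}{dP_0}=1+\theta\,\frac{\mathbf 1\{j\in I\}-q}{1-q}.
$$
This density is positive because $q\le1/2$. It changes only the law of $I$, so all these distributions belong to $\mathcal P$.

Under $P_0$, each density has second moment $1+\rho$, where
$$
\rho=\frac{\theta^2q}{1-q}\le32\varepsilon^2q .
$$
Distinct densities have negative covariance. Writing $\bar P=m^{-1}\sum_{j=1}^mP_j^{\otimes N}$, we obtain
$$
\chi^2\big(P_j^{\otimes N}\,\|\,P_0^{\otimes N}\big)\le\exp(N\rho)-1,\qquad
\chi^2\big(\bar P\,\|\,P_0^{\otimes N}\big)\le\frac{\exp(N\rho)-1}m .
\tag{15}
$$
We will use the standard inequality $\chi^2\ge4\,\mathrm{TV}^2$, where $\mathrm{TV}$ is total variation distance.

**Step 2: Describe the prices that balance $P_0$.** For a price vector $p$, define
$$
a_j=P_0(j\in I,\ X_j=0),\qquad b_j=P_0(j\notin I,\ X_j=1).
$$
The load of $j$ under $P_0$ is $q-a_j+b_j$, and $\sum_ja_j=\sum_jb_j$.

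Suppose $p_j\le p_l$. Exchanging the scores of $j$ and $l$ preserves $P_0$. After the exchange, the score originally held by $j$ pays the higher price and the other score pays the lower price. Hence $a_j\le a_l$ and $b_j\ge b_l$.

A most expensive expert is never selected when it is outside $I$, so its load is $q-\max_ja_j$. A cheapest expert is always selected when it is in $I$, so its load is $q+\max_jb_j$. Under $P_0$, this has two consequences:

- If $\mathrm{Vio}(p)\le\varepsilon$, then $a_j\le\varepsilon q$ for every $j$.
- If $\mathrm{MaxVio}(p)\le\varepsilon$, then $\sum_ja_j\le m\varepsilon q$. So $a_j\le2\varepsilon q$ for at least half of the experts.

On the other hand, if $a_j\le2\varepsilon q$, the load of $j$ under $P_j$ is at least
$$
(1+4\varepsilon)(1-2\varepsilon)\,q>(1+\varepsilon)\,q .
\tag{16}
$$

**Step 3: Reduce to testing.** For statement 1, consider the event that the output has $\mathrm{Vio}\le\varepsilon$ under $P_0$. It has probability at least $9/10$ under $P_0^{\otimes N}$. By (16), it has probability at most $1/10$ under $\bar P$. Thus $\chi^2(\bar P\,\|\,P_0^{\otimes N})\ge1$, and (15) gives $N\rho\ge\ln(m+1)$.

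For statement 2, averaging over the experts gives an index $j$ for which the output satisfies $a_j\le2\varepsilon q$ with probability at least $0.45$ under $P_0^{\otimes N}$. By (16), this event has probability at most $0.1$ under $P_j^{\otimes N}$. Thus $\exp(N\rho)-1\ge0.49$, and $N\rho\ge0.39$.

Substituting $\rho\le32\varepsilon^2K/m$ proves both statements. ∎
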